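\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\stbox}{\mathbin{\Box_{s,t}}}
\newcommand{\onebox}{\mathbin{\Box_{1,1}}}
\newcommand{\bx}{\mathbin{\Box}}
\newcommand{\bbs}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\qex}{\hfill\ensuremath{\blacktriangle}}

\title{A short geometric proof of the lenient BKR inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For events $A$ and $B$ in a finite product of probability spaces, the lenient box
$A \stbox B$ is the event that one set of coordinates gives $A$ conditional
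probability at least $s$, while a disjoint set gives $B$ conditional probability
at least $t$. Goldstein and Rinott \cite{GR16} deduced from Reimer's theorem that
\[
P(A \stbox B) \le P(A_s)P(B_t),
\]
where $A_s$ is the event that some set of coordinates gives $A$ conditional
probability at least $s$, and $B_t$ is defined in the same way.

We prove this inequality, and with it Reimer's theorem, from first principles.
The combinatorial step places one event on the cube $\{-1,1\}^n$ and the other on
a dilated cube, and applies the formula
$\dim(U \cap V)+\dim(U+V)=\dim U+\dim V$. One expectation then gives the result on
arbitrary spaces. We also prove the refinement in \cite{GR16} by cylindrical
cores, when these are measurable, apart from two degenerate cases in which we show
that it is false.
\end{abstract}

\section{Introduction}\label{sec:intro}

The box operation expresses that two events can be certified using disjoint sets
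of coordinates. Let $n \ge 1$, $[n]=\{1,\ldots,n\}$ and $S=\prod_{i=1}^n S_i$. For
${\bf x} \in S$ and $K \subseteq [n]$, write $[{\bf x}]_K$ for the cylinder of
points of $S$ that agree with ${\bf x}$ on $K$. For $A,B \subseteq S$, set
\[
A \bx B=\{{\bf x} \in S: [{\bf x}]_K \subseteq A \text{ and }
[{\bf x}]_L \subseteq B \text{ for some disjoint } K,L \subseteq [n]\}.
\]
Van den Berg and Kesten \cite{vdBK} conjectured, and Reimer \cite{Rei} proved, that
every product probability $P$ on a finite $S$ satisfies the BKR inequality
\begin{equation}\label{eq:BKR}
P(A \bx B) \le P(A)P(B).
\end{equation}
Versions for infinite spaces are given in \cite{GR07} and \cite{AGH}.

Goldstein and Rinott \cite{GR16} relaxed the definition by asking only that the
coordinates in $K$ and $L$ make $A$ and $B$ likely. Their main result,
\cite[Theorem 4.1]{GR16}, bounds the probability of the resulting lenient box on
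any finite product of probability spaces. It contains \eqref{eq:BKR}. Its proof
rests on the functional inequality of \cite{GR07}, which rests in turn on Reimer's
theorem.

Our purpose is to replace this whole chain by a short argument that uses only
elementary linear algebra and Tonelli's theorem. The idea is geometric. A point of
$A \bx B$ in the cube $\{-1,1\}^n$ lies on a face contained in $A$ and on a face
contained in $B$. These faces fix disjoint sets of coordinates, so their affine
hulls still meet after the second face is dilated by a factor $\lambda$. A
dimension count then compares $\lambda=1$ with $\lambda=-1$. Counting dimensions
of spaces spanned by tensor products goes back to Reimer, and matrices with
polynomial entries appear in the recent proof of Reimer's lemma by Turturean
\cite{Tur}. What the dilation adds is that the required linear relations are
visible without calculation.

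Section \ref{sec:cube} treats the cube and Section \ref{sec:general} passes to
arbitrary spaces. Section \ref{sec:lenient} proves the theorem of \cite{GR16}. Its
main bound is obtained with no restriction. Its refinement by cylindrical cores
fails in two degenerate cases, and we prove it in all others.
Section \ref{sec:one} gives an example of this failure and recovers the functional
inequality of \cite{GR07} for non-negative functions. Section \ref{sec:earlier}
compares the argument with earlier ones, and Section \ref{sec:meas} records two
routine points on measurability.

\section{The Box Operation on the Cube}\label{sec:cube}

Let $\Omega=\{-1,1\}^n \subseteq \R^n$. In this section cylinders and boxes are
formed in $\Omega$. For ${\bf z} \in \R^n$ and $Z \subseteq \R^n$, let
\[
v({\bf z})=\Big(\prod_{i \in I} z_i\Big)_{I \subseteq [n]} \in \R^{2^n}
\qquad \text{and} \qquad
V(Z)={\rm span}\{v({\bf z}): {\bf z} \in Z\},
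\]
and write $\lambda Z=\{\lambda {\bf z}: {\bf z} \in Z\}$. We use three standard
facts.

\begin{itemize}
\item[(a)] \emph{The vectors $v(\omega)$, $\omega \in \Omega$, are linearly
independent.} They are non-zero and orthogonal, since
$v(\omega) \cdot v(\eta)=\prod_i(1+\omega_i\eta_i)$.

\item[(b)] \emph{If $\omega \in \Omega$, $\lambda \ne 0$, and ${\bf z} \in \R^n$
agrees with $\lambda\omega$ on $K$, then $v({\bf z}) \in V(\lambda[\omega]_K)$.}
The map $v$ is affine in each coordinate. So a subspace that contains its values at
two points of an axis-parallel line contains its values on the whole line. Apply
this to the coordinates outside $K$, one at a time.

\item[(c)] \emph{If a matrix whose entries are polynomials in $\lambda$ has rank
$k$ at one value of $\lambda$, then it has rank at least $k$ at all but finitely
many values.} Some $k \times k$ minor is a non-zero polynomial.
\end{itemize}

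The following lemma is the combinatorial heart of \cite{Rei}, in the form given in
\cite[Proposition 1.3]{vdBJ}.

\begin{lemma}[Reimer]\label{lem:cube}
For all $F,G \subseteq \Omega$,
\[
|F \bx G| \le |F \cap (-G)|.
\]
\end{lemma}

\begin{proof}
For each $\omega \in F \bx G$, fix disjoint $K$ and $L$ with
$[\omega]_K \subseteq F$ and $[\omega]_L \subseteq G$. Let
${\bf z}_\omega(\lambda)$ be $\omega$ with its coordinates in $L$ multiplied by
$\lambda$. This point agrees with $\omega$ on $K$ and with $\lambda\omega$ on $L$,
so by (b),
\[
v({\bf z}_\omega(\lambda)) \in V(F) \cap V(\lambda G)
\qquad \text{for all } \lambda \ne 0.
\]
At $\lambda=1$ the points ${\bf z}_\omega(\lambda)$ are the distinct vertices
$\omega \in F \bx G$. Hence (a) and (c) give, for all but finitely many $\lambda$,
\begin{equation}\label{eq:cap}
\dim\big(V(F) \cap V(\lambda G)\big) \ge |F \bx G|.
\end{equation}
The space $V(F)+V(\lambda G)$ is spanned by the vectors $v(\omega)$,
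$\omega \in F$, and $v(\lambda\eta)$, $\eta \in G$. At $\lambda=-1$ these have rank
$|F \cup (-G)|$, by (a). Hence (c) gives, for all but finitely many $\lambda$,
\begin{equation}\label{eq:sum}
\dim\big(V(F)+V(\lambda G)\big) \ge |F \cup (-G)|.
\end{equation}
Choose $\lambda$ satisfying both \eqref{eq:cap} and \eqref{eq:sum}, and add:
\[
|F \bx G|+|F \cup (-G)| \le \dim V(F)+\dim V(\lambda G) \le |F|+|G|.
\]
The lemma follows, as $|F|+|G|-|F \cup (-G)|=|F \cap (-G)|$.
\end{proof}

\begin{example}[Two sides of a square]
Let $n=2$, $F=\{\omega:\omega_1=1\}$ and $G=\{\omega:\omega_2=1\}$.

\begin{center}
\begin{tikzpicture}[scale=1.4]
\draw[gray] (-1,-1) rectangle (1,1);
\draw[gray] (-.5,-.5) rectangle (.5,.5);
\draw[very thick] (1,-1) -- (1,1);
\draw[very thick] (-.5,.5) -- (.5,.5);
\draw[dashed] (.5,.5) -- (1,.5);
\fill (1,1) circle (1.4pt);
\fill (1,-1) circle (1.4pt);
\fill (-.5,.5) circle (1.4pt);
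\fill (.5,.5) circle (1.4pt);
\draw[fill=white] (1,.5) circle (1.8pt);
\node[right] at (1.05,.5) {$(1,\lambda)$};
\node[right] at (1,-.4) {$F$};
\node[above] at (0,.5) {$\lambda G$};
\end{tikzpicture}
\end{center}

\noindent The lines through $F$ and $\lambda G$ meet at $(1,\lambda)$. As $\lambda$
goes from $1$ to $-1$, this point moves from the single element of $F \bx G$ to the
single element of $F \cap (-G)$. For general $F$ and $G$, several moving points may
arrive at the same vertex, which is why the proof counts dimensions. \qex
\end{example}

\section{The Box Operation on General Spaces}\label{sec:general}

From now on $(S,\bbs,P)$ is the product of arbitrary probability spaces
$(S_i,\bbs_i,P_i)$, $i \in [n]$. The box of two measurable sets need not be
measurable \cite{AGH}, so we bound the probability of its measurable subsets. The
proof is the familiar two-copy reduction of \cite{vdBF} and \cite{Rei}, applied to
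a random sample.

\begin{proposition}\label{prop:general}
If $C,F,G \in \bbs$ and $C \subseteq F \bx G$, then $P(C) \le P(F)P(G)$.
\end{proposition}

\begin{proof}
Let $X_i(1),X_i(-1)$, $i \in [n]$, be $2n$ independent variables, with
$X_i(\pm 1)$ of law $P_i$. For $\omega \in \Omega$ and $E \subseteq S$ put
\[
{\bf X}(\omega)=(X_1(\omega_1),\ldots,X_n(\omega_n))
\qquad \text{and} \qquad
\widehat E=\{\omega \in \Omega: {\bf X}(\omega) \in E\}.
\]
If $\eta$ agrees with $\omega$ on $K$, then ${\bf X}(\eta)$ agrees with
${\bf X}(\omega)$ on $K$. Therefore
$\widehat C \subseteq \widehat F \bx \widehat G$ for every realization, and
Lemma \ref{lem:cube} gives
\[
\sum_{\omega \in \Omega} {\bf 1}_C({\bf X}(\omega)) \le
\sum_{\omega \in \Omega} {\bf 1}_F({\bf X}(\omega))\,{\bf 1}_G({\bf X}(-\omega)).
\]
For each $\omega$, the vectors ${\bf X}(\omega)$ and ${\bf X}(-\omega)$ are
independent with law $P$. Taking expectations yields $2^nP(C) \le 2^nP(F)P(G)$.
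\end{proof}

The proposition also holds for the completion of $P$, which we again denote by $P$;
see Section \ref{sec:meas}.

\section{The Lenient Box}\label{sec:lenient}

We recall the definitions of \cite{GR16}. For ${\bf x},{\bf y} \in S$, let
$\langle {\bf x},{\bf y}\rangle_K$ be the point that agrees with ${\bf x}$ on $K$
and with ${\bf y}$ elsewhere. The conditional probability of $E \in \bbs$ given the
coordinates of ${\bf x}$ in $K$ is
\[
p_K(E;{\bf x})=P(\{{\bf y} \in S: \langle {\bf x},{\bf y}\rangle_K \in E\}).
\]
In particular $p_\emptyset(E;{\bf x})=P(E)$ and
$p_{[n]}(E;{\bf x})={\bf 1}_E({\bf x})$. For $r,s,t \in [0,1]$, set
\[
E_{r,K}=\{{\bf x}: p_K(E;{\bf x}) \ge r\}, \qquad
E_r=\bigcup_{K \subseteq [n]} E_{r,K}, \qquad
A \stbox B=\bigcup_{K \cap L=\emptyset} A_{s,K} \cap B_{t,L}.
\]
For $E,A,B \in \bbs$ all of these sets are measurable, by Tonelli's theorem. The
cylindrical core $E^{(0)}$ is the union of the cylinders $[{\bf x}]_K \subseteq E$
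with $K \ne [n]$, and $E_r^{(0)}$ stands for $(E_r)^{(0)}$.

\begin{theorem}[Goldstein and Rinott]\label{thm:main}
For all $A,B \in \bbs$ and $s,t \in [0,1]$,
\begin{equation}\label{eq:main}
P(A \stbox B) \le P(A_s)P(B_t).
\end{equation}
Suppose also that $A_s^{(0)}$ and $B_t^{(0)}$ belong to $\bbs$ or to its
completion. Then
\begin{equation}\label{eq:core}
P(A \stbox B) \le P(A_s^{(0)})P(B_t^{(0)}) \le P(A_s)P(B_t),
\end{equation}
except in the following two cases, in which the first inequality of
\eqref{eq:core} is false:
\begin{itemize}
\item[\rm (i)] $P(B) \ge t$ and $P(A_s^{(0)})<P(A_s)$;
\item[\rm (ii)] $P(A) \ge s$ and $P(B_t^{(0)})<P(B_t)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let ${\bf x} \in A_{s,K} \cap B_{t,L}$ with $K$ and $L$ disjoint. Membership in
$A_{s,K}$ depends only on the coordinates in $K$, and membership in $B_{t,L}$ only
on those in $L$. Thus
\begin{equation}\label{eq:cyl}
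[{\bf x}]_K \subseteq A_s \qquad \text{and} \qquad [{\bf x}]_L \subseteq B_t.
\end{equation}
So $A \stbox B \subseteq A_s \bx B_t$, and Proposition \ref{prop:general} gives
\eqref{eq:main}.

The second inequality of \eqref{eq:core} holds because $E^{(0)} \subseteq E$. For
the first, suppose that $P(A)<s$ and $P(B)<t$. Then $A_{s,\emptyset}$ and
$B_{t,\emptyset}$ are empty, so the sets $K$ and $L$ in \eqref{eq:cyl} are
non-empty. As they are disjoint, neither equals $[n]$. Hence
$A \stbox B \subseteq A_s^{(0)} \bx B_t^{(0)}$, and Proposition
\ref{prop:general} applies again.

If $P(B) \ge t$, then $B_{t,\emptyset}=S$, so $A \stbox B=A_s$ and
$B_t^{(0)}=B_t=S$. Now (ii) cannot occur, and the first inequality of
\eqref{eq:core} reads $P(A_s) \le P(A_s^{(0)})$, which fails exactly in case (i).
The case $P(A) \ge s$ is symmetric.
\end{proof}

\begin{remark}
Cases (i) and (ii) are not excluded in the statement of \cite[Theorem 4.1]{GR16}.
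However, the proof of \eqref{eq:core} there applies
\cite[Proposition 3.1]{GR16}, which requires $A_s$ and $B_t$ to be proper subsets
of $S$. That requirement forces $P(A)<s$ and $P(B)<t$, so it rules out both cases.
We have also corrected the misprint $B_s^{(0)}$ in that statement to $B_t^{(0)}$.
\end{remark}

\section{The Case $s=t=1$}\label{sec:one}

We first show that the exceptions in Theorem \ref{thm:main} do occur.

\begin{example}[An empty core]
Give $S=\{0,1\}^n$ the uniform measure, let $A$ consist of one point, and take
$B=S$ and $s=t=1$. Then $A \onebox B=A_1=A$, so \eqref{eq:main} is an equality.
Every cylinder with $K \ne [n]$ has at least two points, so $A_1^{(0)}=\emptyset$.
The first inequality of \eqref{eq:core} would read $2^{-n} \le 0$. \qex
\end{example}

For $E \in \bbs$ we have $E \subseteq E_1$, and by \eqref{eq:version} below,
\[
P(E_{1,K} \setminus E)=\int_{E_{1,K}} \big(1-p_K(E;{\bf x})\big)\,P(d{\bf x})=0.
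\]
Thus $P(E_1)=P(E)$, and \eqref{eq:main} specializes to
\begin{equation}\label{eq:one}
P(A \onebox B) \le P(A)P(B).
\end{equation}
This yields the inequality of \cite{GR07} that is quoted as Theorem 2.1 in
\cite{GR16}. For a non-negative measurable $f$, let $\underline f_K({\bf x})$ be
the essential infimum under $P$ of
${\bf y} \mapsto f(\langle {\bf x},{\bf y}\rangle_K)$.

\begin{corollary}[Goldstein and Rinott]
If $f,g:S \to [0,\infty)$ are measurable and ${\bf X}$ has law $P$, then
\[
\Ex\Big\{\max_{K \cap L=\emptyset}
\underline f_K({\bf X})\,\underline g_L({\bf X})\Big\}
\le \Ex f({\bf X})\,\Ex g({\bf X}).
\]
\end{corollary}

\begin{proof}
We have $\{\underline f_K \ge a\}=\{f \ge a\}_{1,K}$, and likewise for $g$. In
particular $\underline f_K$ and $\underline g_L$ are measurable. For every
${\bf x}$,
\[
\max_{K \cap L=\emptyset}\underline f_K({\bf x})\,\underline g_L({\bf x})
\le \int_0^\infty\!\!\int_0^\infty \max_{K \cap L=\emptyset}
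{\bf 1}\big(\underline f_K({\bf x}) \ge a,\ \underline g_L({\bf x}) \ge b\big)
\,da\,db.
\]
The integrand is the indicator of $\{f \ge a\} \onebox \{g \ge b\}$. By
\eqref{eq:one} its expectation is at most $P(f \ge a)P(g \ge b)$. Integrating over
$a$ and $b$ completes the proof.
\end{proof}

\section{Earlier Proofs}\label{sec:earlier}

Reimer's proof of Lemma \ref{lem:cube}, reviewed in \cite{BCR}, builds three
families of specially chosen tensor products. One checks that the families are
mutually orthogonal and that each is linearly independent, the hardest case using
arithmetic modulo 2. Section \ref{sec:cube} keeps his strategy of counting
dimensions, but uses the single map $v$ throughout. Both rank bounds come from the
independence of the values of $v$ on the cube.

The closest work is Turturean's strengthening of Reimer's lemma, found in the course
of proving the Aaronson--Ambainis conjecture; see
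\cite[Theorem 3.1 and Remark 3.10]{Tur} and the exposition
\cite[Section 2.5]{BDST}. That proof uses an agreement matrix over a polynomial ring
in $n$ variables, compares two determinants, and extracts a bijection from a term of
lowest degree. It also gives a coordinatewise bound that we do not obtain. The two
approaches are algebraically related: if $\omega$ and $\eta$ agree in $k$
coordinates, then $v(\omega) \cdot v(\lambda\eta)=(1+\lambda)^k(1-\lambda)^{n-k}$,
so these inner products form an agreement matrix in one variable. The proof in
Section \ref{sec:cube}, however, has no matrix identity to verify and no determinant
to expand. The hypothesis enters only through the observation that two affine
subspaces meet when they fix disjoint sets of coordinates.

The preprint \cite{Hut} proposes a short proof of \eqref{eq:BKR} without linear
algebra. It bounds $P(A \bx B)$ by the probability that $A$ and $B$ are certified on
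disjoint sets of coordinates in two independent samples. This bound is false in
general. For two fair bits, let $A$ be the event that some bit is 1 and $B$ the
event that some bit is 0. The two probabilities are then $1/2$ and $7/16$.

The reduction of \eqref{eq:BKR} to a counting problem on the cube is due to van den
Berg and Fiebig \cite{vdBF}. In \cite{GR07}, general spaces are reached from finite
ones through a sequence of extension lemmas that begins with finite product sigma
algebras. Sampling two points from each factor, as in Section \ref{sec:general},
makes those lemmas unnecessary. The inclusion $A \stbox B \subseteq A_s \bx B_t$ in
the last step is taken from \cite{GR16}.

\section{Appendix on Measurability}\label{sec:meas}

The map $({\bf x},{\bf y}) \mapsto \langle {\bf x},{\bf y}\rangle_K$ is measurable
and carries $P \times P$ to $P$. By Tonelli's theorem, $p_K(E;\cdot)$ is therefore
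measurable for $E \in \bbs$. So are the sets $E_{r,K}$, and their finite unions and
intersections. If membership in $D \in \bbs$ depends only on the coordinates in $K$,
the same theorem gives
\begin{equation}\label{eq:version}
\int_D p_K(E;{\bf x})\,P(d{\bf x})
=(P \times P)\big(\langle {\bf x},{\bf y}\rangle_K \in D \cap E\big)=P(D \cap E).
\end{equation}

Finally, suppose that $C$, $F$ and $G$ in Proposition \ref{prop:general} belong
only to the completion of $\bbs$. Choose $C' \subseteq C$, $F' \supseteq F$ and
$G' \supseteq G$ in $\bbs$ with the same respective probabilities. Then
$C' \subseteq F' \bx G'$, and the proposition applied to these sets gives
$P(C) \le P(F)P(G)$.

\end{document}
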